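\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}

\title{Lower bounds on adjacent rotations for Chebyshev rootfinding}
\author{Claude}
\date{Autonomous unpublished manuscript}

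\begin{document}
\maketitle

\begin{abstract}
We study how many rotations on adjacent indices are needed to bring the
colleague matrix of a polynomial $p$, monic of degree $n$ in the Chebyshev
basis, to Schur form with structured backward error $\eta$. This model allows
any shifts, aggressive early deflation, and parallel bulge chasing. Let
$\theta=\log\norm p/\log(1/\eta)$. For large $n$ and $\eta\le n^{-8}$, we prove
that \emph{every} such polynomial requires at least $cn^2/(2+\theta)-n/10$
rotations, with an absolute constant $c>0$. In this range, quadratic cost is
therefore unavoidable whenever $\norm p$ is at most a fixed power of $1/\eta$.
Explicit polynomials show that the dependence on $\theta$ is optimal up to a
constant factor. If $\log(n\norm p)=o(\log(1/\eta))$ and $\log(1/\eta)=o(n)$, the
least number of rotations is $(1/4+o(1))n^2$, whatever the polynomial. This is
half of what an exact Schur form requires.
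\end{abstract}

\section{Introduction}

The roots of a polynomial given in the Chebyshev basis are usually found by
running the QR iteration on its colleague matrix \cite{good}. This matrix and
all its iterates are Hermitian plus rank one, so a rotation on two adjacent
indices can be applied in $\cO(1)$ operations \cite{egg}. The running time is
then proportional to the number of rotations, which in practice is of order
$n^2$.

Casulli and Robol \cite{cr} accelerated this method by adapting aggressive early
deflation (AED) \cite{bbm} to the structured format and by chasing several
bulges in parallel. They also bounded the backward errors on the Hermitian part
and on the rank one part separately, up to a computable factor
$\hat\gamma_j(p)$. By \cite{nrv}, errors of this form give a small relative error
on the polynomial. Serkh and Rokhlin \cite{sr} later removed the factor
$\hat\gamma_j(p)$ with a different structured iteration, again made of adjacent
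rotations and again of quadratic cost.

We ask how much further such accelerations can go. For an exact Schur form the
answer is elementary: perfect shifts \cite{mvd} use $n(n-1)/2$ rotations, and no
fewer will do (Remark~\ref{rem:exact}). This count says nothing about AED, whose
gain comes from neglecting small nonzero quantities \cite{bbm,kressner}. There
is also a specific reason to hope for savings here. The interpolants of smooth
functions tested in \cite{cr} have, once made monic, norms between $10^{13}$ and
about $10^{16}$. Their colleague matrices are very far from normal, and their
Schur vectors may be strongly localized.

The closest lower bounds we know of concern the factorization of a prescribed
unitary matrix into arbitrary plane rotations. Ailon \cite{ailon} proved that the
Fourier matrix needs $\Omega(n\log n)$ of them. Frerix and Bruna \cite{fb} showed
by a covering argument that approximating a generic matrix needs
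$\Omega(n^2/\log n)$. In our problem the input has only $n$ parameters, and the
algorithm is free to perturb it and to order the roots as it likes. We are not
aware of an earlier quadratic lower bound for approximate Schur forms of
colleague matrices.

\subsection{Main contributions}

Let $N(p,\eta)$ be the least number of adjacent rotations that produce a Schur
form with backward error $\eta$, in the structured sense of \cite{cr}
(Definition~\ref{def:schur}). Put
\begin{equation}\label{eq:theta}
 L=\log\frac1\eta,\qquad \theta=\frac{\log\norm p}{L}.
\end{equation}
For large $n$ and $0<\eta\le n^{-8}$, we prove in Theorems~\ref{thm:quarter}
and~\ref{thm:general} that every monic $p$ of degree $n$ satisfies both
\[
 N(p,\eta)\ge\Big(\frac14-\frac\theta3-\cO\Big(\frac{\log n}{L}\Big)\Big)(n^2-1)
 \quad\text{and}\quad
 N(p,\eta)\ge\Big(1-\frac{7\log n}{L}\Big)^2\frac{n^2}{20(2+\theta)}-\frac n{10}.
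\]
These bounds hold input by input, with no assumption on the location,
separation or conditioning of the roots. They hold even if the roots are known
in advance. The second one covers $\theta\approx1$, the value that arises when a
Chebyshev series is truncated at the working accuracy.

We then show that the bounds are sharp in two respects. In the same range of $n$
and $\eta$, for every $\Theta\ge0$ there is an explicit $p$ with $\theta\le\Theta$
and $N(p,\eta)\le2n^2/(2+\Theta)$ (Theorem~\ref{thm:example}). Moreover,
$(1/4+o(1))n^2$ rotations suffice whenever $\log\norm p$ and $L$ are $o(n)$
(Theorem~\ref{thm:upper}).

The results are asymptotic. The exponent $8$ has not been optimized, and in
double precision it excludes degrees above about $100$. The lower bounds do not
apply to methods that use nonadjacent transformations or avoid the Schur form.
The upper bounds assert that short sequences of rotations exist; we do not give
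a fast way to find them.

\subsection{Notation}

A polynomial $p=\sum_{j\le n}p_jT_j$, with complex coefficients, is \emph{monic}
if $p_n=1$. We write $\norm p$ for the Euclidean norm of $(p_0,\dots,p_n)$.
Matrices carry the spectral norm, and $\norm\cdot_F$ is the Frobenius norm. We
set $E_m=\Span(e_1,\dots,e_m)$, and $\cP_\ell$ is the space of polynomials of
degree less than $\ell$.

Through $x=(z+z^{-1})/2$ we regard polynomials in $x$ as Laurent polynomials in
$z$. These carry the inner product that makes the powers $z^j$ orthonormal, with
norm $\norm\cdot_2$. The maximum norm on $[-1,1]$ is $\norm\cdot_\infty$. Thus
$\norm f_2\le\norm f_\infty\le\sqrt{2\ell}\,\norm f_2$ for $f\in\cP_\ell$.

Constants hidden in $\cO(\cdot)$ are absolute, and $n_0$ denotes a sufficiently
large absolute constant.

\section{Rotations and approximate Schur forms}

The colleague matrix of a monic $p$ of degree $n$ is
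\[
 A=F+uv^*,\qquad u=e_1,\qquad
 v^*=-\tfrac12\begin{bmatrix}p_{n-1}&\cdots&p_1&\sqrt2\,p_0\end{bmatrix}.
\]
Here $F$ is symmetric tridiagonal, with zero diagonal and off-diagonal entries
$\frac12,\dots,\frac12,\frac1{\sqrt2}$. Its eigenvalues are the zeros of $T_n$,
so $\norm F=\cos\frac\pi{2n}\le1-n^{-2}$. Also $\norm v\le\norm p$.

By a \emph{rotation} we mean a unitary matrix that differs from the identity only
in a $2\times2$ diagonal block with indices $k,k+1$. The \emph{length} $|Q|$ of a
unitary matrix $Q$ is the least number of rotations whose product is $Q$ up to a
unitary diagonal factor.

\begin{definition}\label{def:schur}
A unitary matrix $Q$ is an \emph{$\eta$-Schur basis} for $p$ if
\[
 Q^*\big(F+\delta F+(u+\delta u)(v+\delta v)^*\big)Q
\]
is upper triangular for some $\norm{\delta F}\le\eta$, $\norm{\delta u}\le\eta$
and $\norm{\delta v}\le\eta\norm v$. The least length of an $\eta$-Schur basis is
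denoted by $N(p,\eta)$.
\end{definition}

We do not require $\delta F$ to be Hermitian, although it will be in all our
constructions.

\subsection{Counting rotations}

Let $V_k$ be the span of the first $k$ columns of a unitary matrix $Q$, and put
\[
 r(k,m)=\rank Q_{m+1:n,\,1:k}=k-\dim(V_k\cap E_m),\qquad 0\le k,m\le n.
\]
Call $i$ a \emph{pivot} of a subspace if some vector in it has its last nonzero
entry in position $i$. The space $V_k$ has $k$ pivots, and exactly one of them,
say $w(k)$, is not a pivot of $V_{k-1}$. Then $w$ is a permutation, and
$r(k,m)=\#\{j\le k:w(j)>m\}$. The next lemma is a form of the classical Bruhat
decomposition. Its inequality is that of Diaconis and Graham \cite{dg}.

\begin{lemma}\label{lem:bruhat}
The length $|Q|$ equals the number of inversions of $w$, and
$\sum_kr(k,k)\le|Q|$.
\end{lemma}

\begin{proof}
Multiplying $Q$ on the right by a rotation on $k,k+1$ changes only $V_k$. It
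therefore leaves $w$ unchanged or exchanges $w(k)$ and $w(k+1)$. Both the number
of inversions and $\sum_kr(k,k)$ change by at most one, and both vanish for
diagonal matrices. Hence both are at most $|Q|$.

Conversely, suppose that $w(k)>w(k+1)$, and take $y\in V_{k+1}$ with last nonzero
entry in position $w(k+1)$. One rotation replaces $V_k$ by $V_{k-1}+\Span(y)$,
which removes one inversion. When none is left, the matrix is unitary and upper
triangular, hence diagonal.
\end{proof}

The constant $1/4$ comes from comparing $r(k,m)$ with $k(n-m)/n$. The following
identity is a discrete version of the link between quadrant dependence and
Kendall's $\tau$ \cite{lehmann}.

\begin{lemma}\label{lem:average}
Let $\rho(k,m)=r(k,m)-k(n-m)/n$. Then
\[
 |Q|=\frac{n^2-1}4+\sum_{j=1}^n\rho(j,w(j))+\frac1n\sum_{k,m=1}^n\rho(k,m).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:bruhat},
$|Q|=\sum_jr(j,w(j))=\sum_j\rho(j,w(j))+\frac1n\sum_jj(n-w(j))$. Since
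$\sum_jw(j)=\sum_jj$, we have
\[
 \sum_jj(n-w(j))=\sum_j(n-j+1)(w(j)-1)=\sum_{k,m=1}^nr(k,m)
 =\frac{n(n^2-1)}4+\sum_{k,m=1}^n\rho(k,m).\qedhere
\]
\end{proof}

\subsection{From Schur vectors to divisors}

The entries of $\Phi=[\sqrt2\,T_{n-1},\dots,\sqrt2\,T_1,T_0]^T$ form an
orthonormal basis of $\cP_n$. The Chebyshev recurrence reads
$(xI-F)\Phi=T_ne_1/\sqrt2$, so $F$ represents the compression to $\cP_n$ of
multiplication by $x$. To a unitary matrix $Q$ we attach the decreasing spaces
\[
 \cS_k=\{y\Phi:\ y\in\mathbb C^{1\times n},\ yQ_{1:n,\,1:k}=0\}.
\]
They satisfy
\begin{equation}\label{eq:dim}
 \dim\cS_k=n-k,\qquad \dim(\cS_k\cap\cP_{n-m})=n-m-r(k,m).
\end{equation}
For an $\eta$-Schur basis, each $\cS_k$ is close to the space of multiples of a
polynomial of degree $k$. The distance does not depend on $\norm p$.

\begin{lemma}\label{lem:divisors}
Let $n\ge n_0$, $0\le\eta\le n^{-8}$ and $\zeta=n^4\eta$, and let $Q$ be an
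$\eta$-Schur basis for $p$. There are a monic $\tilde p$ of degree $n$ with
$\norm{\tilde p}_2=\cO(\norm p)$, divisors $q_0\mid q_1\mid\dots\mid q_n=\tilde p$
with $\deg q_k=k$, and a linear map $\Psi$ of $\cP_n$ such that
\[
 \norm{\Psi f-f}_2\le\zeta\norm f_2\quad(f\in\cP_n),\qquad
 \Psi\cS_k=\cW_k:=q_k\cP_{n-k}.
\]
\end{lemma}

\begin{proof}
Write the perturbed matrix as $\tilde A=G+\tilde u\tilde v^*$, with
$G=F+\delta F$. Define
\[
 \tilde\Phi=2^{n-3/2}\adj(xI-G)\tilde u,\qquad
 \tilde p=2^{n-1}\det(xI-G)-\sqrt2\,\tilde v^*\tilde\Phi,\qquad
 \Psi(y\Phi)=y\tilde\Phi.
\]
Then $\tilde p$ is monic and
\begin{equation}\label{eq:intertwine}
 (xI-\tilde A)\tilde\Phi=\tilde p\,\tilde u/\sqrt2.
\end{equation}

Let $\mathcal E$ be the ellipse in the $x$-plane given by $|z|=e^{1/n}$. Its
distance from $[-1,1]$ is $\cosh(1/n)-1\ge1/(2n^2)$. On $\mathcal E$ we have
$|T_j|\le2$ for $j\le n$, and $R=(xI-F)^{-1}$ has norm at most $2n^2$. There,
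\[
 \tilde\Phi=\det(I-R\,\delta F)\,(I-R\,\delta F)^{-1}
 \big(\Phi+T_nR\,\delta u/\sqrt2\big).
\]
Since $\det(I-R\,\delta F)=1+\cO(n^3\eta)$ and $\norm{\Phi(x)}=\cO(\sqrt n)$, we
obtain $\norm{\tilde\Phi(x)-\Phi(x)}=\cO(n^{7/2}\eta)\le\zeta$. Likewise
$2^{n-1}\det(xI-G)=T_n\det(I-R\,\delta F)=\cO(1)$. The maximum principle extends
both bounds to $[-1,1]$. This proves the estimates on $\Psi$ and $\tilde p$, and
shows that $\Psi$ is invertible.

The space of rows $y$ that defines $\cS_k$ is invariant under $y\mapsto y\tilde A$.
By \eqref{eq:intertwine}, $\Psi\cS_k$ is invariant under multiplication by $x$
modulo $\tilde p$. It is thus an ideal of $\mathbb C[x]/(\tilde p)$ of dimension
$n-k$, generated by a divisor $q_k$ of degree $k$. The ideals are nested, so
$q_k\mid q_{k+1}$.
\end{proof}

\begin{remark}\label{rem:exact}
For $\eta=0$ we have $\Psi=I$ and $\tilde p=p$, and by \eqref{eq:intertwine} every
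chain of divisors of $p$ comes from an exact Schur basis. In this case
\eqref{eq:dim} gives $r(k,m)=\min(k,n-m)$. Hence $w(k)=n+1-k$, and
$N(p,0)=n(n-1)/2$ for every $p$.
\end{remark}

\section{Lower bounds}

Throughout this section $n\ge n_0$, $0<\eta\le n^{-8}$, and $Q$ is an $\eta$-Schur
basis for $p$. We keep the notation of Lemma~\ref{lem:divisors} and set
\[
 \Lambda=\log(1/\zeta)=L-4\log n\ge L/2.
\]
If $Q$ is short, then by \eqref{eq:dim} many multiples of $q_k$ are very close to
polynomials of low degree. We show in two ways that this forces $\norm p$ to be
large. The first treats one $k$ at a time and gives the constant $1/4$. The
second accumulates the effect over many values of $k$.

\subsection{Polynomials of moderate norm}

\begin{lemma}\label{lem:rank}
If $\theta\le1$, then for $1\le k,m\le n$,
\[
 r(k,m)\ge\frac{n-m}n\,(k-\theta m)-\cO\Big(\frac{n\log n}L\Big).
\]
\end{lemma}

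\begin{proof}
We may assume that $\ell=n-m\ge1$. Let $f_1,\dots,f_d$ be an orthonormal basis of
$\cS_k\cap\cP_\ell$, so that $d=\ell-r(k,m)$. Write
$\cL_s=\Span\{z^j:-s<j\le s\}$, and identify Laurent polynomials with their
columns of coefficients. We estimate in two ways a determinant built from
translates of the $f_i$ and of $\tilde p$.

\emph{Translates of the $f_i$.} Let $X_t$ have the columns $z^jf_i$, for
$0\le j<t$ and $1\le i\le d$, and put
\[
 D(t)=\log\det(I+\zeta^{-2}X_t^*X_t).
\]
The matrix here is positive definite and block Toeplitz. The Hadamard--Fischer
inequality therefore gives $D(t+1)+D(t-1)\le2D(t)$; see \cite{ct} for this
classical concavity property.

For $f,g\in\cP_n$, symmetry under $z\mapsto z^{-1}$ gives
$\ip{zg}f=\ip{xg}f$. Hence
\[
 \norm{f+zg}_2^2\ge(1-\norm F)(\norm f_2^2+\norm g_2^2).
\]
All eigenvalues of $X_2^*X_2$ are thus at least $n^{-2}$, and
$D(2)\ge4d(\Lambda-\log n)$.

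The columns with $j\in\{2\ell s,2\ell s+1\}$ lie in $z^{2\ell s}\cL_\ell$, and
these spaces are orthogonal for different $s$. Deleting columns cannot increase
the determinant, so $D(2\ell s+2)\ge(s+1)D(2)$ for every $s\ge0$. Letting
$s\to\infty$ and using concavity, we see that every increment of $D$ is at least
$D(2)/(2\ell)$. Therefore
\begin{equation}\label{eq:D}
 D(2m+2)\ge\frac n\ell\,D(2)\ge\frac{4dn}\ell\,(\Lambda-\log n).
\end{equation}

\emph{Lower estimate.} Let $X=z^{-m}X_{2m+2}$, whose columns lie in $\cL_n$. Let
$Y$ have the $2m$ columns $2z^j\tilde p$, for $-m<j\le m$. We view $B=[X\ Y]$ as a
matrix with $2(n+m)$ rows, indexed by the powers in $\cL_{n+m}$. On the $2m$ rows
outside $\cL_n$, the matrix $X$ vanishes. On the same rows, $Y$ is the direct sum
of two unit triangular matrices, because $2\tilde p$ has coefficient $1$ at
$z^{\pm n}$.

By the Cauchy--Binet formula, $\det(I+\zeta^{-2}B^*B)$ is the sum of the squared
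moduli of all square minors of $B/\zeta$, including the empty one. Keeping only
the minors that contain those $2m$ rows and all the columns of $Y$, we get
\begin{equation}\label{eq:below}
 \log\det(I+\zeta^{-2}B^*B)\ge D(2m+2)+4m\Lambda.
\end{equation}

\emph{Upper estimate.} All singular values of $B$ are $\cO(n\norm p)$. Since
$\norm X_F\le2n$, all but $2m$ of them are at most $2n$. Replacing each $f_i$ by
$\Psi f_i$ changes $B$ by at most $2n\zeta$. It also puts every column in
$q_k\cL_{n+m-k}$, a space of dimension $2m+2(n-k)$. So all but that many singular
values are at most $2n\zeta$. As $B$ has at most $4n$ rows,
\begin{equation}\label{eq:above}
 \log\det(I+\zeta^{-2}B^*B)\le4m(\Lambda+\log\norm p)+4(n-k)\Lambda+\cO(n\log n).
\end{equation}

We combine \eqref{eq:D}--\eqref{eq:above}, using $d\le\ell$ and
$\log\norm p/\Lambda=\theta+\cO(\log n/L)$. The result is
$dn/\ell\le n-k+\theta m+\cO(n\log n/L)$, and $r(k,m)=\ell-d$ gives the claim.
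\end{proof}

\begin{theorem}\label{thm:quarter}
There is an absolute constant $K$ such that, for $n\ge n_0$, $0<\eta\le n^{-8}$
and every monic $p$ of degree $n$,
\[
 N(p,\eta)\ge\Big(\frac14-\frac\theta3-\frac{K\log n}L\Big)(n^2-1).
\]
\end{theorem}

\begin{proof}
There is nothing to prove if $\theta>1$. Otherwise Lemma~\ref{lem:rank} gives
$\rho(k,m)\ge-\theta m(n-m)/n-\cO(n\log n/L)$. Insert this in both sums of
Lemma~\ref{lem:average}, and use $\sum_{m=1}^nm(n-m)/n=(n^2-1)/6$.
\end{proof}

\subsection{Polynomials of arbitrary norm}

For $f\in\cP_n$, let $a(f)$ be its coefficient along $\sqrt2\,T_{n-1}$. For
$0\le k<n$, let $\alpha_k$ be the norm of the functional $a$ on $\cW_k$. We first
bound the total decay of these numbers in terms of $\norm p$. We then show that
they decay quickly wherever the ranks $r(k,k)$ are small.

\begin{lemma}\label{lem:alpha}
We have $1=\alpha_0\ge\alpha_1\ge\dots\ge\alpha_{n-1}\ge1/(n^3\norm p)$.
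\end{lemma}

\begin{proof}
Only the last inequality needs proof. The space $\cW_{n-1}$ is spanned by
$f=\tilde p/(x-\lambda)$ for a root $\lambda$ of $\tilde p$, and $a(f)=\sqrt2$.
The point $\lambda$ is at distance at least $1/(4n^2)$ from one of the sets
$[-1,1]$ and $\mathcal E$. On both sets $|\tilde p|\le e\norm{\tilde p}_\infty$, by
Bernstein's inequality. In either case, using the maximum principle in the
second, $\norm f_\infty\le4en^2\norm{\tilde p}_\infty=\cO(n^{5/2}\norm p)$.
\end{proof}

Division by $\tilde p$ can be very ill conditioned. The next lemma supplies a
better divisor, adapted to $\cW_k$.

\begin{lemma}\label{lem:division}
For $0\le k<n$ there is a polynomial $h_k=xg_k-g_k'$, with $g_k,g_k'\in\cW_k$,
that has the following properties.
\begin{enumerate}
\item[(i)] The norms $\norm{g_k}_2$, $\norm{g_k'}_2$ and $\norm{h_k}_2$ are at
most $1$. The degree of $h_k$ is $n$, and its coefficient along $T_n$ is
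$\alpha_k/\sqrt2$.
\item[(ii)] If $f\in\cW_k$ and $\pi$ is a polynomial of degree at most $t$, then
the division of $\pi f$ by $h_k$ has its remainder in $\cW_k$. Its quotient
$s\in\cP_t$ satisfies $\norm s_\infty\le t^2\norm\pi_\infty\norm f_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g_k\in\cW_k$ be the unit vector with $a(f)=\alpha_k\ip f{g_k}$ on $\cW_k$.
Let $H$ be the compression to $\cW_k$ of multiplication by $x$, a Hermitian
contraction, and take $g_k'=Hg_k$. Then $h_k$ is the component of $xg_k$
orthogonal to $\cW_k$, and (i) follows.

For $f\in\cW_k$, the polynomial $f-\ip f{g_k}g_k$ has degree at most $n-2$, so its
product with $x$ lies in $\cW_k$. Thus $xf=Hf+\ip f{g_k}h_k$. By induction on the
degree of $\pi$,
\[
 \pi f=\pi(H)f+s\,h_k,\qquad s(\xi)=\ip{\pi[\xi,H]f}{g_k},
\]
where $\pi[\xi,y]=(\pi(\xi)-\pi(y))/(\xi-y)$. Markov's inequality gives
$|\pi[\xi,y]|\le t^2\norm\pi_\infty$ for $\xi,y\in[-1,1]$, and (ii) follows from
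the spectral theorem.
\end{proof}

\begin{lemma}\label{lem:local}
Write $r_k=r(k,k)$. If $k\ge0$, $t\ge1$ and $k+2t<n$, then
\[
 \log\frac{\alpha_k}{\alpha_{k+t}}\ge
 \Big(1-\frac{3r_k+2r_{k+t}}t\Big)\Lambda-3\log n.
\]
\end{lemma}

\begin{proof}
Put $k'=k+t$. Let $\Gamma:\cP_t\to\cP_t$ send $s$ to the quotient of $sh_{k'}$ by
$h_k$. This map is triangular in the Chebyshev basis, and
\begin{equation}\label{eq:detGamma}
 \det\Gamma=(\alpha_{k'}/\alpha_k)^t.
\end{equation}
We have $sh_{k'}=(xs)g_{k'}-sg'_{k'}$ and $\cW_{k'}\subset\cW_k$, so
Lemma~\ref{lem:division} gives
$\norm{\Gamma s}_2\le2t^2\norm s_\infty\le n^3\norm s_2$. We will find a large
subspace on which $\Gamma$ is smaller by a factor $\zeta$.

\emph{Test polynomials.} Let $i\in\{k,k'\}$. For $f\in\cS_i$, let
$s_i(f)\in\cP_t$ be the quotient of $T_t\Psi f$ by $h_i$. By
Lemma~\ref{lem:division},
\begin{equation}\label{eq:quot}
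 \norm{s_i(f)}_2\le\tfrac43t^2\norm f_2,\qquad
 \dist(s_i(f)h_i,\cW_i)=\dist(T_t\Psi f,\cW_i).
\end{equation}
Consider the $t$-dimensional space of polynomials $f=\sum c_jT_j$ with
$n-i-t\le j<n-i$; all these indices are positive. Put
$f^+=\frac12\sum c_jT_{j+t}$. Then
\[
 f^+\perp\cP_{n-i},\qquad T_tf-f^+\in\cP_{n-i},\qquad
 \norm{f^+}_2=\tfrac12\norm f_2.
\]
By \eqref{eq:dim}, $\cS_i\cap\cP_{n-i}$ has codimension $r_i$ in both $\cS_i$ and
$\cP_{n-i}$. Each of the requirements $f\in\cS_i$ and $f^+\perp\cS_i$ thus imposes
at most $r_i$ linear conditions. Together they define a space $\cZ_i$ of
dimension at least $t-2r_i$.

Let $f\in\cZ_i$, and let $g$ be the orthogonal projection of $T_t\Psi f$ on
$\cW_i=\Psi\cS_i$. Since $g$ is within $\cO(\zeta)\norm f_2$ of $\cS_i$, we have
$\ip{T_t\Psi f-g}{f^+}=\norm{f^+}_2^2+\cO(\zeta)\norm f_2^2$. Hence
\begin{equation}\label{eq:far}
 \dist(T_t\Psi f,\cW_i)\ge\tfrac13\norm f_2\qquad(f\in\cZ_i).
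\end{equation}
In particular, $s_i$ is injective on $\cZ_i$. By \eqref{eq:quot} and
\eqref{eq:far}, the space $\cG=s_k(\cZ_k)$ has codimension at most $2r_k$ in
$\cP_t$, and
\begin{equation}\label{eq:G}
 \norm s_2\le4t^2\dist(sh_k,\cW_k)\qquad(s\in\cG).
\end{equation}

\emph{Small singular values of $\Gamma$.} Every $f\in\cZ_{k'}$ lies in $\cS_k$ and
has $T_tf\in\cP_{n-k}$. We impose the further conditions $T_tf\in\cS_k$ and
$s_k(f)\in\cG$. They leave a space of dimension at least $d=t-3r_k-2r_{k'}$. For
$f$ in this space, $\Psi(T_tf)\in\cW_k$, so
\[
 \dist(T_t\Psi f,\cW_k)\le\norm{T_t\Psi f-\Psi(T_tf)}_2\le2\zeta\norm f_2.
\]
By \eqref{eq:quot} and \eqref{eq:G}, $\norm{s_k(f)}_2\le8t^2\zeta\norm f_2$. On
the other hand, \eqref{eq:quot} and \eqref{eq:far} with $i=k'$ give
\[
 \tfrac13\norm f_2\le\norm{s_{k'}(f)h_{k'}}_2\le\norm{s_{k'}(f)}_\infty
 \le\sqrt{2t}\,\norm{s_{k'}(f)}_2.
\]
Finally, $s_k(f)=\Gamma s_{k'}(f)$, because $T_t\Psi f-s_{k'}(f)h_{k'}$ has degree
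less than $n$.

Thus $\norm{\Gamma s}_2\le n^3\zeta\norm s_2$ on a subspace of dimension at least
$d$. It follows that $|\det\Gamma|\le n^{3t}\zeta^d$, and this is also true if
$d\le0$. Comparison with \eqref{eq:detGamma} proves the lemma.
\end{proof}

Summing over $k$ gives the main lower bound.

\begin{theorem}\label{thm:general}
Let $n\ge n_0$ and $0<\eta\le n^{-8}$, and put $\mu=1-7\log n/L\ge1/8$. Every
monic $p$ of degree $n$ satisfies
\[
 N(p,\eta)\ge\frac{\mu^2n^2}{20(2+\theta)}-\frac n{10}.
\]
\end{theorem}

\begin{proof}
Let $1\le t\le n/4$, and sum Lemma~\ref{lem:local} over $0\le k<n-2t$. Each term
$\log(\alpha_j/\alpha_{j+1})\ge0$ is counted at most $t$ times on the left. By
Lemmas~\ref{lem:alpha} and~\ref{lem:bruhat},
\[
 t(\theta L+3\log n)\ge(n-2t)(L-7\log n)-\frac{5|Q|\Lambda}t.
\]
Since $\Lambda\le L$, this implies
\[
 |Q|\ge\frac t5\big(\mu n-(2+\theta)t\big),
\]
which also holds for $t=0$. Take $t=\lfloor\mu n/(4+2\theta)\rfloor\le n/4$. The
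right-hand side is then at least $\mu nt/10$, and the claim follows.
\end{proof}

\section{Sharpness of the bounds}

Both constructions of this section start from an exact Schur basis and tilt its
subspaces slightly, so that the ranks $r(k,m)$ drop.

\begin{lemma}\label{lem:tilt}
Let $n\ge n_0$ and $0<\eta\le1$. Let $Q_0$ be an exact Schur basis for $p$, and
let $\norm{S-I}\le\eta/n$. If $SQ_0=QR$ is the QR factorization with positive
diagonal in $R$, then $Q$ is an $\eta$-Schur basis for $p$.
\end{lemma}

\begin{proof}
We have $\norm{R^*R-I}_F=\norm{S^*S-I}_F=\cO(\eta/\sqrt n)$. Near the identity,
the Cholesky factor satisfies $\norm{R-I}_F=\cO(\norm{R^*R-I}_F)$
\cite[Chapter~10]{higham}. So $Z=QQ_0^*$ has $\norm{Z-I}\le\eta/2$. Take
$\delta F=ZFZ^*-F$, $\delta u=Zu-u$ and $\delta v=Zv-v$.
\end{proof}

\begin{remark}
The perturbations of $u$ and $v$ in this lemma can be removed with $\cO(n)$ more
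rotations, at tolerance $\cO(\eta)$. To do so, extend the restriction of $Z$ to
$\Span(u,v)$ to a unitary matrix $Z_1=I+\cO(\eta)$ that is the identity on the
orthogonal complement of $\Span(u,v,Zu,Zv)$. At most $4n$ rotations move this
span into $E_4$, so $|Z_1|=\cO(n)$. The basis $Z_1^*Q$ triangularizes
$Z_1^*ZFZ^*Z_1+uv^*$.
\end{remark}

\subsection{The dependence on the norm}

Each additional factor of about $1/\eta$ in the norm can be used to split off one
more diagonal block of $Q$.

\begin{theorem}\label{thm:example}
Let $n\ge n_0$ and $0<\eta\le n^{-8}$. For every integer $J\ge0$ there is a real
monic $p$ of degree $n$ with
\[
 \norm p\le(4n^3/\eta)^J,\qquad N(p,\eta)\le\frac{n^2}{2(J+1)}.
\]
Consequently, for every $\Theta\ge0$, the minimum over monic polynomials of degree
$n$ satisfies
\[
 \frac{\mu^2n^2}{20(2+\Theta)}-\frac n{10}\ \le\
 \min_{\norm p\le\eta^{-\Theta}}N(p,\eta)\ \le\ \frac{2n^2}{2+\Theta}.
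\]
\end{theorem}

\begin{proof}
Let $m=\lceil n/(J+1)\rceil$ and write $n=J'm+s$ with $1\le s\le m$, so that
$J'\le J$. With $\omega=n^3/\eta$, take
\[
 p=T_s\,(2T_m-2\omega)^{J'}.
\]
This polynomial is monic. The sum of the moduli of the Chebyshev coefficients is
submultiplicative, so $\norm p\le(2+2\omega)^J\le(4n^3/\eta)^J$.

By Remark~\ref{rem:exact}, there is an exact Schur basis $Q_0$ with
$\cS_{jm}=(1-T_m/\omega)^j\cP_{n-jm}$ for $j\le J'$. Consider the linear map of
$\cP_n$ given by
\[
 T_i\longmapsto(1-T_m/\omega)^{\lfloor(n-1-i)/m\rfloor}\,T_i,
\]
and write it as $y\Phi\mapsto yS\Phi$. Then
$\norm{S-I}\le\sqrt n\,\big((1+1/\omega)^n-1\big)\le\eta/n$. The map sends
$\cP_{n-jm}$ into $\cS_{jm}$, hence onto it. Passing to annihilators, $S$ maps the
span of the first $jm$ columns of $Q_0$ onto $E_{jm}$.

The $\eta$-Schur basis $Q$ of Lemma~\ref{lem:tilt} is therefore block diagonal,
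with blocks of order at most $m$. By Lemma~\ref{lem:bruhat},
$|Q|\le n(m-1)/2\le n^2/(2J+2)$.

For the last assertion, take $J=\lfloor2\Theta/3\rfloor$ and note that
$4n^3/\eta\le\eta^{-3/2}$ and $J+1\ge(2+\Theta)/4$. The lower bound is
Theorem~\ref{thm:general}.
\end{proof}

The saving does not come from large roots. All roots of this example satisfy
$|z|^m\le2\omega$, so they approach $[-1,1]$ if $(J+1)L=o(n)$.

\subsection{The constant $1/4$}

We now let $n\to\infty$ along monic polynomials with $\log\norm p=o(n)$. Call a
bounded sequence of $n\times n$ matrices \emph{negligible} if, whenever
$\tau_n\in(0,1)$ and $\log(1/\tau_n)=o(n)$, only $o(n)$ of their singular values
exceed $\tau_n$. This property is preserved by sums and by products with bounded
sequences.

Let $\nu$ be the arcsine probability measure on $[-1,1]$, which is the limiting
distribution of the eigenvalues of $F$. For a fixed $\xi\in(-1,1)$, let
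$\Omega_\xi$ be the spectral projector of $F$ for $[-1,\xi]$. The next lemma is
akin to the known low numerical rank phenomena for blocks of the Fourier matrix
\cite{emt}.

\begin{lemma}\label{lem:comm}
Let $P$ be a sequence of orthogonal projectors with $\rank((I-P)FP)\le1$. Then the
commutator $[P,\Omega_\xi]$ is negligible.
\end{lemma}

\begin{proof}
We have $\rank[P,F]\le2$, hence $\rank[P,\pi(F)]\le2\deg\pi$ for every polynomial
$\pi$. Fix $\varepsilon>0$, and let $\pi$ be the Bernstein polynomial of degree
$d$, on $[-1,1]$, of the indicator of $[-1,\xi]$. By Hoeffding's inequality, its
error is at most $e^{-d\varepsilon^2/2}$ where $|x-\xi|\ge\varepsilon$. Some
$d=o(n)$ makes this at most $\tau_n/2$.

Only $\cO(1+n\sqrt\varepsilon)$ eigenvalues of $F$ lie within $\varepsilon$ of
$\xi$. Thus $[P,\Omega_\xi]$ is within $\tau_n$ of a matrix of rank
$o(n)+\cO(n\sqrt\varepsilon)$, and $\varepsilon$ is arbitrary.
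\end{proof}

For a root $\lambda$ of $p$, set $\lambda^\sharp=\lambda$ if $|\lambda|\le2$, and
$\lambda^\sharp=4/\bar\lambda$ otherwise. Let $Q_0$ be an exact Schur basis in
which the roots $\lambda_1,\dots,\lambda_n$ appear in nondecreasing order of
$\operatorname{Re}\lambda_i^\sharp$. Let $\Pi_k$ be the orthogonal projector on the
span of its first $k$ columns, and $P_m$ the one on $E_m$.

\begin{lemma}\label{lem:projectors}
If $k/n\to\kappa\in(0,1)$, then for any sequence $0\le m\le n$ the commutator
$[P_m,\Pi_k]$ is negligible, and $\tr(P_m\Pi_k)=\kappa m+o(n)$.
\end{lemma}

\begin{proof}
Let $H$ be the leading $k\times k$ block of $Q_0^*FQ_0$. It differs from the
leading block of the Schur form by a matrix of rank at most one and norm at most
$\norm p$. Hence
\[
 \varphi(x)=\prod_{i\le k}(x-\lambda_i)\Big/\det(xI-H)
\]
satisfies $|\varphi|\le1+\norm p$ on the circle $|x|=2$. By Jensen's formula, the
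mean of $\log|\varphi|$ on this circle is nonnegative. The mean of its absolute
value is therefore at most $2\log(1+\norm p)=o(n)$. On the circle,
$|x-\lambda|/|x-\lambda^\sharp|$ is constant. Taking Fourier coefficients of
$\log|\varphi|$ now gives, for each fixed $j\ge1$,
\begin{equation}\label{eq:moments}
 \sum_{i\le k}(\lambda_i^\sharp)^j=\tr H^j+o(n).
\end{equation}
The same argument applies with $k=n$.

Write $\lambda_i=(z_i+z_i^{-1})/2$ with $|z_i|\ge1$. Jensen's formula on $|z|=1$
gives $\sum_i\log|z_i|\le\log(2\norm p)=o(n)$. So every weak limit of the
distribution of the points $\lambda_i^\sharp$ is supported on $[-1,1]$. By
\eqref{eq:moments} with $k=n$, it has the moments of $\nu$, and hence equals
$\nu$. This equidistribution is a known result of Jentzsch--Szeg\H o type
\cite{bss}.

Choose $\xi$ with $\nu([-1,\xi])=\kappa$, and put $\Delta=\Pi_k-\Omega_\xi$. By the
ordering of the roots and \eqref{eq:moments} with $j=1$,
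\[
 \tr(\Pi_kF)=n\int_{-1}^\xi x\,d\nu+o(n)=\tr(\Omega_\xi F)+o(n).
\]
Also $\tr\Delta=o(n)$. Let $x_i$ be the eigenvalues of $F$, and let $\Delta_{ii}$
be the diagonal entries of $\Delta$ in the eigenbasis of $F$. These entries are
nonpositive for $x_i\le\xi$ and nonnegative otherwise. Hence
\[
 \sum_i|x_i-\xi|\,|\Delta_{ii}|=\tr\big(\Delta(F-\xi I)\big)=o(n).
\]
Since $\nu$ has no atoms, $\sum_i|\Delta_{ii}|=o(n)$. This sum equals
$\tr\Pi_k+\tr\Omega_\xi-2\tr(\Pi_k\Omega_\xi)=\norm\Delta_F^2$. In particular, all
but $o(n)$ eigenvalues of $\Delta$ have modulus at most $1/2$.

Because $(I-\Pi_k)A\Pi_k=0$, Lemma~\ref{lem:comm} applies to $\Pi_k$. The identity
\[
 \Delta^2(I-\Delta^2)=[\Pi_k,\Omega_\xi]^*[\Pi_k,\Omega_\xi],
\]
valid for any two orthogonal projectors, then shows that $\Delta$ is negligible.
Lemma~\ref{lem:comm} also applies to $P_m$, so
$[P_m,\Pi_k]=[P_m,\Omega_\xi]+[P_m,\Delta]$ is negligible.

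Finally, $|\tr(P_m\Delta)|\le\sqrt n\,\norm\Delta_F=o(n)$. For a fixed polynomial
$\pi$, all but $\cO(\deg\pi)$ diagonal entries of $\pi(F)$ equal $\int\pi\,d\nu$.
Enclosing the indicator of $[-1,\xi]$ between two polynomials with nearly equal
integrals gives $\tr(P_m\Omega_\xi)=\kappa m+o(n)$.
\end{proof}

\begin{theorem}\label{thm:upper}
For each $n$, let $p$ be monic of degree $n$ and let $0<\eta<1$. If
$\log\norm p=o(n)$ and $L=o(n)$, then $N(p,\eta)\le(1/4+o(1))n^2$. If in addition
$\log(n\norm p)=o(L)$, then
\[
 N(p,\eta)=\Big(\frac14+o(1)\Big)n^2.
\]
\end{theorem}

\begin{proof}
Fix an integer $b\ge2$, and put $n_i=\lfloor in/b\rfloor$ and $\tau=\eta/n^2$. For
$1\le i,j\le b$, let $\hat P_i=P_{n_i}-P_{n_{i-1}}$ and
$\hat\Pi_j=\Pi_{n_j}-\Pi_{n_{j-1}}$. By Lemma~\ref{lem:projectors}, the matrix
$M=\hat\Pi_j\hat P_i\hat\Pi_j$ has trace $n/b^2+o(n)$, and
\[
 M-M^2=\hat\Pi_j\hat P_i(I-\hat\Pi_j)\hat P_i\hat\Pi_j
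\]
is negligible. So all but $o(n)$ eigenvalues of $M$ are within $\tau^2$ of $0$ or
$1$, and $n/b^2+o(n)$ of them lie in $[1-\tau^2,1]$. Choose orthonormal
eigenvectors $y$ for the latter. They lie in the range of $\hat\Pi_j$ and satisfy
$\norm{y-\hat P_iy}\le\tau$.

Collect these vectors, for all pairs $(i,j)$, as the columns of $Y$. Collect the
corresponding vectors $\hat P_iy$ as the columns of $Y'$. Two distinct columns of
$Y$ are orthogonal unless they have the same $j$ and different $i$. In that case
their inner product has modulus at most $2\tau$. Hence
$\norm{Y^*Y-I}\le2n\tau\le1/2$, and
\[
 S=I+(Y'-Y)(Y^*Y)^{-1}Y^*
\]
satisfies $SY=Y'$ and $\norm{S-I}\le\sqrt{2n}\,\tau\le\eta/n$.

Let $Q$ be the $\eta$-Schur basis given by Lemma~\ref{lem:tilt}. For this basis,
$V_{n_j}\cap E_{n_i}$ contains the columns of $Y'$ from all pairs $(i',j')$ with
$i'\le i$ and $j'\le j$. These columns are independent, so the dimension is at
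least $ijn/b^2-o(n)$. Equivalently, $\rho(n_j,n_i)\le o(n)$.

A unit change in one argument changes $\rho$ by at most $1$. Thus
$\rho(k,m)\le2n/b+o(n)$ uniformly, and Lemma~\ref{lem:average} gives
$|Q|\le(1/4+4/b+o(1))n^2$. Since $b$ is arbitrary, the upper bound follows. The
matching lower bound is Theorem~\ref{thm:quarter}.
\end{proof}

\section{Consequences for the structured QR iteration}

Single and double shift sweeps are products of rotations. So are the Schur
reduction of an AED window and the return to Hessenberg form that follows it. A
real Schur form is at most $n/2$ rotations away from a complex one.

The error analysis of \cite[Section~3.3]{cr} gives a backward error of the form in
Definition~\ref{def:schur}, with $Q$ the product of exactly unitary versions of the
computed rotations. There $\eta$ is the unit roundoff $\epsilon_m$ times
$\max(1,\hat\gamma_j(p))$ and a polynomial in $n$. In \cite{sr} the same holds
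without $\hat\gamma_j(p)$.

Call a \emph{parallel step} a set of rotations acting on disjoint pairs of
indices.

\begin{corollary}\label{cor:qr}
Suppose that a method applies rotations whose product is an $\eta$-Schur basis
for a monic $p$ of degree $n$, where $n\to\infty$ and $\log n=o(L)$.
\begin{enumerate}
\item[(i)] If $\theta\le\Theta+o(1)$ for a fixed $\Theta$, the method uses at
least $(1-o(1))n^2/(40+20\Theta)$ rotations and $(1-o(1))n/(20+10\Theta)$ parallel
steps.
\item[(ii)] If $\theta=o(1)$, it uses at least $(1/4-o(1))n^2$ rotations and
$(1/2-o(1))n$ parallel steps.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:general} and~\ref{thm:quarter}. A parallel step contains
at most $n/2$ rotations.
\end{proof}

For instance, let $\norm p\le1/\epsilon_m$, let $\hat\gamma_j(p)$ be polynomially
bounded, and let $\log n=o(\log(1/\epsilon_m))$. Then $\theta\le1+o(1)$, and no
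choice of shifts or AED windows brings the method of \cite{cr} below
$(1/60-o(1))n^2$ rotations, on any such input.

\section{Conclusions}

For large $n$ and $\eta\le n^{-8}$, every colleague matrix with
$\norm p\le\eta^{-\cO(1)}$ needs a quadratic number of adjacent rotations to reach
an approximate Schur form. Better shifts and deflation strategies can therefore
improve only the constant in the quadratic cost. A subquadratic count requires
$\log\norm p/\log(1/\eta)\to\infty$, and the best possible saving is then
proportional to this ratio, up to an additive term of order $n$ in the count.

When $\log(n\norm p)=o(L)$ and $L=o(n)$, the optimal count is asymptotic to
$n^2/4$ for all polynomials. We have not determined the best constant for a fixed
$\theta>0$. It is also open whether a method that spends $\cO(1)$ operations per
rotation can approach $n^2/4$.

\end{document}
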